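\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\def\cH{\mathcal{H}}
\def\cM{\mathcal{M}}
\def\Ebb{\mathbb{E}}

\title{Short Proofs for Hotelling Games\\ with Random Tolerance Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Hotelling game with random tolerance intervals, $n$ players choose points
of a segment, and each client goes to the nearest player among those lying in a
random interval around her. Cohen and Peleg proved that if payoffs are strictly
increasing, strictly concave and differentiable in the gaps between players,
with end gaps worth at least as much as inner ones, then for $n\ge3$ only one
profile, the equally spaced \emph{canonical} one, can be a pure Nash
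equilibrium. For independent exponential left and right ranges and $n\ge3$,
they also found the exact rate from which an equilibrium exists.

We give short, self-contained proofs of both theorems. One inequality separates
the players, after which first-order conditions determine the profile. A pair
of parallel tangent lines rules out every deviation except the entry of an
internal player into an end gap. In the exponential case, the loss from such an
entry, suitably normalized, increases with the rate, and this gives the
threshold.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Two vendors who compete for the customers along a street, each customer going
to the nearer one, will both settle in the middle~\cite{hotelling}. This
prediction depends on customers being willing to travel any distance. Cohen and
Peleg~\cite{CP} gave each client a random range to her left and a random range
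to her right, beyond which she will not go. The two ranges are equal in the
\emph{symmetric} game and independent in the \emph{asymmetric} game.

Their main structural theorem \cite[Theorem~3.8]{CP} says that, under the
concavity assumptions recalled in Section~\ref{sec:util}, a game with $n\ge3$
players has at most one equilibrium, in which the players are equally spaced.
Their analysis culminates in an exact existence threshold for the asymmetric
game with exponential ranges \cite[Theorem~5.8]{CP}. The original route to
these results passes through a study of an implicitly defined best-response
function, several case distinctions, and a count of the intersections of two
implicit curves. The purpose of this paper is to show that these can be
dispensed with.

\subsection{Contributions}

We prove the structural theorem (Theorem~\ref{thm:main}) and the threshold
theorem (Theorem~\ref{thm:exp}) in full, using only elementary calculus. The
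theorems are due to Cohen and Peleg; our contribution is the following three
simplifications.

First, in equilibrium a player earns at least what either adjacent region
yields, and strictly more if that region lies between two players. Adding the
two inequalities excludes all colocations for $n\ge3$
(Lemma~\ref{lem:separate}). The structural theorem follows in a few lines, with
no analysis of best responses.

Second, at the canonical profile all regions have the same marginal value. The
resulting parallel tangents bound the deviations to all regions at once
(Lemma~\ref{lem:tangent}). In particular, the first of the two equilibrium
conditions in \cite[Lemma~3.9]{CP} is redundant whenever the concavity
assumptions hold. In~\cite{CP} it is removed separately for symmetric and for
asymmetric ranges, by estimating the best response in each.

Third, for exponential ranges we do not optimize the remaining deviation before
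varying the rate. We fix the deviation, in rescaled units, and observe that its
normalized loss increases with the rate, because
$\frac12e^{\beta}+e^{-\beta}\ge\sqrt2>1$. This replaces the comparison of
implicit curves and the separate treatment of large rates.

The other two theorems of~\cite{CP} also follow quickly. They concern the
two-player game under the same concavity assumptions (Theorem~\ref{thm:two}),
and the transfer of existence from symmetric to asymmetric ranges, for a
positive density and under a monotonicity hypothesis
(Theorem~\ref{thm:transfer}). We do not revisit the other worked examples
of~\cite{CP}.

\subsection{Related Work}

The closest work is~\cite{CP} and its companion~\cite{CPfaults}, which obtains
the same threshold for a line cut by Poisson faults, also by intersecting two
curves. We know of no other proof of these theorems. From these papers we take
the functions $\cH$ and $\cM$, the canonical profile, the variables $\alpha$
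and $\beta$, and the plan of excluding colocation before applying first-order
conditions. The two deviations in Lemma~\ref{lem:separate} are used there too,
and stepping just aside from a shared location is a classical device; see Eaton
and Lipsey~\cite{EL}. Bounding a sum of concave functions by tangents of a
common slope is the standard Lagrange multiplier argument.

Feldman, Fiat and Obraztsova~\cite{FFO} and Shen and Wang~\cite{SW} studied
limited attraction when a client picks at random among the acceptable players.
Fournier, Van der Straeten and Weibull~\cite{FVW} kept the nearest-player rule,
with two firms and a deterministic range. More recently, Wolf and
Meir~\cite{WM} analyzed two candidates facing voters with random voting costs.
We use no results from these works.

\section{Model}

There are $n\ge2$ players. Player $i$ picks a location $s_i\in[0,1]$, and we
number the players so that $s_1\le\dots\le s_n$. Clients are spread uniformly
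over $[0,1]$. A client at $v$ has random ranges $B^L,B^R\ge0$, each with
density $f$ and distribution function $F$, and accepts the locations in
$[v-B^L,v+B^R]$. She goes to the nearest occupied location that she accepts, if
there is one, and the players there share her equally. Ties between locations
occur for finitely many $v$ and do not matter. In the symmetric game $G^S(n,f)$
we have $B^L=B^R$, and in the asymmetric game $G^A(n,f)$ the two ranges are
independent.

A player's \emph{utility} is the expected mass of clients it receives. An
\emph{equilibrium} is a pure profile in which no player can raise its utility
by relocating. Uniqueness is always up to renaming the players.

The occupied locations cut $[0,1]$ into \emph{regions}. The two outermost ones,
which may have length zero, are the \emph{hinterlands}, and the others are
\emph{internal}. A player is \emph{peripheral} if it borders a hinterland, and
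\emph{internal} otherwise.

\section{Canonical Profiles and Equilibria}

In this section we first show that the canonical profile is the only candidate
for an equilibrium when $n\ge3$, and then determine when it is one.

\subsection{Calculating Utilities}\label{sec:util}

A client can only go to an endpoint of her own region. Since $(B^L,B^R)$ and
$(B^R,B^L)$ have the same law, the expected mass that a region sends to an
occupied endpoint, which we call its \emph{yield}, depends only on the region's
type and length $x$. We denote it by $\cH(x)$ for a hinterland and by $\cM(x)$
for an internal region. If $\gamma$ players share a location whose adjacent
regions yield $L$ and $R$, then each of them has utility $(L+R)/\gamma$.

Throughout this section, $G$ is any game with utilities of this form in which
\begin{description}
\item[(HM1)] $\cH$ and $\cM$ are continuous, strictly increasing and strictly
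concave on $[0,1]$, and differentiable on $[0,1)$;
\item[(HM2)] $\cH\ge\cM$;
\item[(HM3)] $\cH(0)=\cM(0)=0$.
\end{description}
These are the assumptions of~\cite{CP}, except that we need no second
derivatives. By (HM1), the derivatives $\cH'$ and $\cM'$ are positive,
continuous and strictly decreasing on $[0,1)$.

\subsection{Separating the Players}

\begin{lemma}\label{lem:separate}
In an equilibrium of $G$, either $0<s_1<\dots<s_n<1$, or $n=2$ and
$s_1=s_2=\frac12$.
\end{lemma}

\begin{proof}
Consider a location with $\gamma$ players, each of utility $u$, and with yields
$L$ and $R$, so that $\gamma u=L+R>0$. By stepping slightly into an adjacent
region of positive length, a player obtains nearly all of its yield alone.
Hence
\[
u\ge L\qquad\text{and}\qquad u\ge R .
\]
For an internal region the inequality is strict. Indeed, if its length is $x$,
then moving to its midpoint earns at least $2\cM(x/2)>\cM(x)$. (If the move
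empties the old location, the yield on that side can only grow, by (HM1) and
(HM2).)

If two or more locations are occupied, each borders an internal region, so
$\gamma u=L+R<2u$ and $\gamma=1$. Moreover $s_1>0$, since otherwise player~1
would have $u=R$ for an internal region, and likewise $s_n<1$. If only one
location is occupied, then $nu=L+R\le2u$ forces $n=2$ and $L=R$. That is,
$\cH(s_1)=\cH(1-s_1)$, so $s_1=\frac12$.
\end{proof}

\subsection{The Form of Equilibria}

A \emph{canonical pair} $\langle a,b\rangle$ is a solution, with $a>0$ and
$b\ge0$, of
\begin{equation}\label{eq:canonical}
\cH'(a)=\cM'(b),\qquad 2a+(n-1)b=1 .
\end{equation}
Its \emph{canonical profile} is given by $s_i=a+(i-1)b$.

\begin{lemma}\label{lem:pair}
$G$ has at most one canonical pair. It has one with $b>0$ if and only if
$\cH'(\frac12)<\cM'(0)$.
\end{lemma}

\begin{proof}
Canonical pairs correspond to the zeros in $(0,\frac12]$ of the continuous,
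strictly decreasing function
\[
\varphi(a)=\cH'(a)-\cM'\Bigl(\frac{1-2a}{n-1}\Bigr).
\]
It is positive near $0$, because $\cH'(0)\ge\cM'(0)$ by (HM2) and (HM3), and
$\cM'$ is strictly decreasing. Finally,
$\varphi(\frac12)=\cH'(\frac12)-\cM'(0)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $G$ satisfy (HM1)--(HM3), and let $n\ge3$. Then $G$ has at most one
equilibrium, and any equilibrium is the canonical profile, with $b>0$. For
$n=2$, every equilibrium other than $(\frac12,\frac12)$ is the canonical
profile, with $b>0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:separate}, there are $n+1$ regions, of positive lengths
$x_0,\dots,x_n$. A small shift of player $i$, in either direction, transfers
length between $x_{i-1}$ and $x_i$. The first-order conditions of the $n$
players therefore read
\[
\cH'(x_0)=\cM'(x_1)=\dots=\cM'(x_{n-1})=\cH'(x_n).
\]
As $\cH'$ and $\cM'$ are injective, $x_0=x_n$ and $x_1=\dots=x_{n-1}$. So
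$\langle x_0,x_1\rangle$ is a canonical pair, which is unique by
Lemma~\ref{lem:pair}.
\end{proof}

\subsection{Existence of Equilibria}

At the canonical profile, existence turns on the \emph{no-entry condition}
\begin{equation}\label{eq:entry}
\cH(a-t)+\cM(t)\le2\cM(b)\qquad\text{for all }t\in[0,a].
\end{equation}

\begin{lemma}\label{lem:tangent}
At a canonical profile with $b>0$, a peripheral player has no improving move,
and an internal player has one if and only if \eqref{eq:entry} fails.
\end{lemma}

\begin{proof}
Let $\mu=\cH'(a)=\cM'(b)>0$, and let $p+\mu x$ and $q+\mu x$ be the tangents to
$\cH$ at $a$ and to $\cM$ at $b$. By concavity they lie above $\cH$ and $\cM$,
respectively. Also $q\le p$, since $q+\mu b=\cM(b)\le\cH(b)\le p+\mu b$.

Remove one player and consider the regions formed by the others. If the player
returns to a free point of a region of length $\ell$, at distance $t$ from an
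occupied endpoint, it earns
\begin{align*}
\cM(\ell-t)+\cM(t)&\le 2q+\mu\ell &&\text{in an internal region,}\\
\cH(\ell-t)+\cM(t)&\le p+q+\mu\ell &&\text{in a hinterland.}
\end{align*}
If it joins another player, it earns the average of two yields, each of which
is one of these left-hand sides at $t=0$. So it suffices to bound the left-hand
sides for $t\in[0,\ell]$.

Removing a peripheral player leaves regions of length at most $a+b$. That
player can thus earn at most $p+q+\mu(a+b)=\cH(a)+\cM(b)$, its current utility.

Removing an internal player leaves internal regions of length at most $2b$.
There it can earn at most $2q+2\mu b=2\cM(b)$, its current utility. The
hinterlands still have length $a$, and \eqref{eq:entry} says that it gains
nothing in them. If \eqref{eq:entry} fails, then by continuity it fails for
some $t>0$, which gives an improving move.
\end{proof}

\begin{theorem}\label{thm:criterion}
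Let $G$ satisfy (HM1)--(HM3), and let $n\ge3$. Then $G$ has an equilibrium if
and only if it has a canonical pair satisfying~\eqref{eq:entry}.
\end{theorem}

\begin{proof}
Combine Theorem~\ref{thm:main} and Lemma~\ref{lem:tangent}, noting that
\eqref{eq:entry} at $t=0$ forces $b>0$.
\end{proof}

\begin{theorem}\label{thm:two}
Let $G$ satisfy (HM1)--(HM3), and let $n=2$. Then $G$ has exactly one
equilibrium. It is the canonical profile if $\cH'(\frac12)<\cM'(0)$, and
$(\frac12,\frac12)$ otherwise.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} leaves two candidates. A canonical profile with $b>0$
exists exactly when $\cH'(\frac12)<\cM'(0)$, and it is then an equilibrium by
Lemma~\ref{lem:tangent}. At $(\frac12,\frac12)$, a move of length $t$ earns
$\cH(\frac12-t)+\cM(t)$. This is concave in $t$ and equals the current utility
at $t=0$, so no move improves exactly when $\cM'(0)-\cH'(\frac12)\le0$.
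\end{proof}

When $\cH'(\frac12)=\cM'(0)$, the canonical profile is $(\frac12,\frac12)$, so
this statement agrees with \cite[Theorem~3.6]{CP}.

\section{Symmetric and Asymmetric Range Distributions}

We now return to the games $G^S(n,f)$ and $G^A(n,f)$. One formula gives the
yields in both.

\subsection{General Properties}

\begin{lemma}\label{lem:yields}
In both games,
\[
\cH(x)=\Ebb\min(x,B^R),\qquad \cM(x)=\tfrac12\,\Ebb\min(x,B^L+B^R).
\]
If $f>0$ on $(0,1)$, then (HM1)--(HM3) hold.
\end{lemma}

\begin{proof}
A yield is an integral of probabilities that each concern a single client, so
we may compute it as if all clients had the same random pair $(B^L,B^R)$. In
the hinterland $[0,x]$, the clients served are those within $B^R$ of $x$. In an
internal region of length $x$, they are those within $B^L$ of the left end or
within $B^R$ of the right end. These have mass $\min(x,B^L+B^R)$, and by
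symmetry each end expects half of it.

The formulas give (HM3), and (HM2) follows from
$\min(x,y+z)\le\min(x,y)+\min(x,z)$. Both $B^R$ and $B^L+B^R$ have densities
that are positive on $(0,1)$. Hence
\[
\cH'(x)=\Pr[B^R>x]\qquad\text{and}\qquad\cM'(x)=\tfrac12\Pr[B^L+B^R>x]
\]
are continuous, positive and strictly decreasing on $[0,1)$, which gives (HM1).
\end{proof}

The two games share the function $\cH$. Write $\cM_S$ and $\cM_A$ for their
internal yields. These differ by the clients who cannot reach the nearer end of
their region but can reach the farther one:
\[
\Delta(x)=\cM_A(x)-\cM_S(x)=\int_{x/2}^{x}\bigl(1-F(t)\bigr)F(x-t)\,dt .
\]
The next result is \cite[Theorem~5.6]{CP}.\footnote{The hypothesis there is
printed with $F(b-t)$ in place of $F(x-t)$, but the proof uses the identity
$\cM_A=\cM_S+\Delta$. It also relies on lemmas that assume $f$ positive, so we
state that assumption.}

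\begin{theorem}\label{thm:transfer}
Suppose that $f>0$ on $(0,1)$ and that $\Delta$ is nondecreasing on $[0,1]$. If
$G^S(n,f)$ has an equilibrium, then so does $G^A(n,f)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:two} we may take $n\ge3$. Let $\langle a,b\rangle$ be the
canonical pair of $G^S$. Since $\cM_A'\ge\cM_S'$, the function $\varphi$ of
$G^A$ is nonpositive at $a$. So $G^A$ has a canonical pair
$\langle\tilde a,\tilde b\rangle$ with $\tilde a\le a$ and $\tilde b\ge b$.

For $\tilde b\le t\le\tilde a$, the slope of $\cH(\tilde a-t)+\cM_A(t)$ is at
most $\cM_A'(\tilde b)-\cH'(\tilde a)=0$. It is therefore enough to check
\eqref{eq:entry} for $t\le\min(\tilde a,\tilde b)$. For such $t$, the no-entry
condition of $G^S$ gives
\[
\cH(\tilde a-t)+\cM_A(t)\le\cH(a-t)+\cM_S(t)+\Delta(\tilde b)
\le2\cM_S(b)+\Delta(\tilde b)\le2\cM_A(\tilde b).\qedhere
\]
\end{proof}

\subsection{Example: The Exponential Distribution}

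Let $G^A(n,\lambda)$ be the asymmetric game with $f(x)=\lambda e^{-\lambda x}$,
where $\lambda>0$.

\begin{theorem}\label{thm:exp}
The equations
\begin{align}
e^{-\alpha}(1+\alpha)&=e^{-2\beta}(1+\beta),\label{eq:first}\\
e^{-\alpha}\Bigl(1+\frac\alpha2\Bigr)&=e^{-\beta}\Bigl(\frac34+\frac\beta2\Bigr)
\label{eq:second}
\end{align}
have exactly one solution $(\alpha_0,\beta_0)$ with $\alpha,\beta\ge0$, and
$0<\alpha_0<1$. For $n\ge3$, the game $G^A(n,\lambda)$ has an equilibrium if
and only if
\[
\lambda\ \ge\ (n+1)\alpha_0-2\ln\frac{1+\alpha_0}{2}.
\]
Numerically, $\alpha_0\approx0.58813$ and the threshold is approximately
$0.58813\,n+1.04931$.
\end{theorem}

\begin{proof}
Here $\Pr[B^L+B^R>x]=(1+\lambda x)e^{-\lambda x}$, so Lemma~\ref{lem:yields}
gives
\[
\lambda\cH(x)=1-e^{-\lambda x},\qquad
\lambda\cM(x)=1-\Bigl(1+\frac{\lambda x}2\Bigr)e^{-\lambda x}.
\]
Put $A=\lambda a$, $\alpha=\lambda b$ and $\beta=\lambda t$. Equations
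\eqref{eq:canonical} become
\[
2e^{-A}=(1+\alpha)e^{-\alpha},\qquad
\lambda=\Lambda(\alpha):=(n+1)\alpha-2\ln\frac{1+\alpha}2 .
\]
The first gives $A>0$ for every $\alpha\ge0$, and $\Lambda'\ge n-1$. So there
is no canonical pair if $\lambda<\Lambda(0)$, and otherwise there is one, with
$\alpha=\Lambda^{-1}(\lambda)$.

Multiply the slack in \eqref{eq:entry} by $\lambda e^{\alpha}$ and eliminate
$A$. The no-entry condition then says that
\[
D(\alpha,\beta):=\frac{1+\alpha}2\,e^{\beta}
+\Bigl(1+\frac\beta2\Bigr)e^{\alpha-\beta}-2-\alpha
\]
is nonnegative for all $\beta\in[0,A]$. For $\alpha,\beta\ge0$ we have
\begin{align}
\partial_\alpha D&=\tfrac12e^{\beta}+\Bigl(1+\frac\beta2\Bigr)e^{\alpha-\beta}-1
\ \ge\ \tfrac12e^{\beta}+e^{-\beta}-1\ \ge\ \sqrt2-1,\label{eq:da}\\
\partial_\beta D&=\tfrac12e^{\alpha+\beta}
\bigl[e^{-\alpha}(1+\alpha)-e^{-2\beta}(1+\beta)\bigr].\label{eq:db}
\end{align}
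The function $e^{-2\beta}(1+\beta)$ decreases strictly from $1$ to $0$ on
$[0,\infty)$. Hence \eqref{eq:first} has a unique root $\beta(\alpha)\ge0$,
which is continuous in $\alpha$ and, by \eqref{eq:db}, minimizes
$D(\alpha,\cdot)$ on $[0,\infty)$. This root is less than $A$, because
$e^{-2A}(1+A)<2e^{-A}=e^{-\alpha}(1+\alpha)$. Thus \eqref{eq:entry} holds if
and only if
\[
d(\alpha):=\min_{\beta\ge0}D(\alpha,\beta)=D(\alpha,\beta(\alpha))\ \ge\ 0 .
\]

By \eqref{eq:da}, the continuous function $d$ increases at rate at least
$\sqrt2-1$. Also $d(0)=D(0,0)=-\frac12$, while $d(1)>0$ because
$D(1,\beta)\ge e^{\beta}+e^{1-\beta}-3\ge2\sqrt e-3>0$. So $d$ has a unique
zero $\alpha_0$, which lies in $(0,1)$. By Theorem~\ref{thm:criterion}, an
equilibrium exists if and only if $\lambda\ge\Lambda(\alpha_0)$.

Finally, substituting \eqref{eq:first} into the first term of $D$ gives
$d(\alpha)=(\frac32+\beta)e^{\alpha-\beta}-2-\alpha$ at $\beta=\beta(\alpha)$.
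This vanishes exactly when \eqref{eq:second} holds, so
$(\alpha_0,\beta(\alpha_0))$ is the only nonnegative solution of the two
equations.

For the numerical value, evaluation at $(\alpha,\beta)=(0.58813,\,0.119)$ gives
$5\cdot10^{-7}<D<7\cdot10^{-7}$ and $|\partial_\beta D|<10^{-5}$. Since
$\partial_\beta^2D\ge\frac12$, minimizing over $\beta$ lowers $D$ by less than
$10^{-10}$. So $0<d(0.58813)<7\cdot10^{-7}$, and the growth rate of $d$ gives
$0.588128<\alpha_0<0.58813$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{CPfaults}
A.~Cohen and D.~Peleg.
Hotelling games with multiple line faults.
arXiv:1907.06602, 2019.

\bibitem{CP}
A.~Cohen and D.~Peleg.
Hotelling games with random tolerance intervals.
arXiv:1909.11558, 2019. Statement numbers refer to the arXiv version.

\bibitem{EL}
B.~C. Eaton and R.~G. Lipsey.
The principle of minimum differentiation reconsidered: some new developments in
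the theory of spatial competition.
\emph{Review of Economic Studies}, 42(1):27--49, 1975.

\bibitem{FFO}
M.~Feldman, A.~Fiat, and S.~Obraztsova.
Variations on the Hotelling--Downs model.
In \emph{Proceedings of the AAAI Conference on Artificial Intelligence}, 2016.

\bibitem{FVW}
G.~Fournier, K.~Van der Straeten, and J.~W. Weibull.
Spatial competition with unit-demand functions.
arXiv:2001.11422, 2020.

\bibitem{hotelling}
H.~Hotelling.
Stability in competition.
\emph{The Economic Journal}, 39(153):41--57, 1929.

\bibitem{SW}
W.~Shen and Z.~Wang.
Hotelling--Downs model with limited attraction.
arXiv:1611.05959, 2016.

\bibitem{WM}
G.~Wolf and R.~Meir.
Costly voting in the Hotelling--Downs model.
arXiv:2609.29869, 2026.

\end{thebibliography}

\end{document}
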